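\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cons}{\langle \mathbf{1}_N\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE\bf On the detection and identification of edge disconnections in a consensus network: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the results of Parlangeli and Valcher on the loss of a single edge in a discrete-time consensus network. The network has $N>2$ agents, its graph is strongly connected before and after the fault, and both the healthy and the faulty system are observable from the measured agents. The results characterize when the two systems are discernible. They also state that a discernible fault occurring before consensus is reached can be detected from a residual signal, and can be identified if the faulty system shares no eigenvalue other than $1$ with the competing faulty systems. We derive all of this, for both full and partial measurements, from one elementary lemma. Since the observer gain cancels from the argument, the result for partial measurements holds under weaker hypotheses and needs only $3N$ residual samples. An example with three agents concludes the paper.
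\end{abstract}

\section{Introduction}

A consensus network that loses a link, but stays strongly connected, keeps converging to an agreement. The value agreed upon may however be wrong. It is therefore useful to know when the measurements reveal that a link has failed (\emph{detection}), and when they reveal which one (\emph{identification}).

Battistelli and Tesi \cite{BT15,BT18} studied detection through the observability of the parallel connection of the healthy and the faulty network, and expressed the resulting \emph{discernibility} property in terms of eigenvectors. Undirected discrete-time consensus networks were considered in \cite{V19,VP19}. More recently, Fattore and Valcher \cite[Proposition 6]{FV} characterized discernibility from the whole state for general changes of the Laplacian, by means of the Popov--Belevitch--Hautus (PBH) test \cite{Hautus}. As for identification, \cite{RP} locates a failed link in continuous time from the jumps of the output derivatives. In \cite{ZXZS} a weaker property is studied, namely that distinct failures give distinct outputs for at least one initial state.

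The result of interest here is due to Parlangeli and Valcher \cite{PV}. It concerns directed graphs and all states outside the consensus subspace, and it consists of four statements. Propositions 3 and 9 of \cite{PV} characterize discernibility from the whole state and from the states of $p$ agents. Propositions 8 and 11 of \cite{PV}, the latter with the discussion preceding it, solve the two corresponding detection and identification problems. Each statement has its own proof. The one of Proposition 8 uses a Jordan basis, factors a stack of $2N$ residuals and intersects the images of two observability matrices. The one of Proposition 11 applies the PBH test, case by case, to a system of dimension $4N$ that contains two copies of a dead-beat observer. We know of no other proof of these two identification results.

This paper proves all four statements by means of two observations.
\begin{itemize}
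\item If one block of an unobservable state of a block diagonal system is not at consensus, then there is an unobservable eigenvector whose eigenvalue is a non-unitary eigenvalue of \emph{that block}. The eigenvector vanishes on every block that lacks this eigenvalue, and so a competing fault drops out.
\item If two copies of an observer produce the same residual, then the difference of their states is a trajectory of the healthy network, and so the observer drops out.
\end{itemize}
What remains is the eigenvector condition for discernibility.

The tools are classical. The first observation refines the PBH test by the familiar device of factoring a polynomial that annihilates a vector (see, e.g., \cite{Axler}). The second combines the standard fact that a zero residual corresponds to a healthy trajectory \cite{Ding} with the subtraction of two fault scenarios, used for additive attacks in \cite{PDB}. For discernibility alone the proofs in \cite{FV,PV} are already short, and our only gain is to treat full and partial measurements together. The main simplification concerns detection and identification.

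The paper is organized as follows. Section II describes the model. Section III proves the lemma and Propositions 9 and 3 of \cite{PV}. Section IV proves Propositions 8 and 11 of \cite{PV}, and Section V presents an example. The only external results used in the proofs are the Cayley--Hamilton and Perron--Frobenius theorems.

\smallskip
\noindent\textbf{Notation.}
We write $[k,n]$ for $\{k,k+1,\dots,n\}$, $\be_i$ for the $i$-th canonical vector, $\one_N$ for the all-ones vector, and $\sigma(M)$ for the spectrum of $M$. The span of $\bv$ is $\langle\bv\rangle$, taken over $\mathbb{C}$ when complex vectors are involved. The column obtained by stacking $\bx_1,\dots,\bx_m$ is $(\bx_1,\dots,\bx_m)$. A state $\bx$ is \emph{unobservable} for the pair $(M,\Gamma)$ if $\Gamma M^k\bx=0$ for all $k\ge0$, and the pair is \emph{observable} if this forces $\bx=0$. If $M$ is $n\times n$, by the Cayley--Hamilton theorem it suffices to check $k\in[0,n-1]$.

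\section{Problem setup}

Consider $N>2$ agents that communicate over a directed graph $\mathcal G$ with positive weights and no self-loops. Its Laplacian $\mathcal L=[\ell_{ij}]$ satisfies $\mathcal L\one_N=0$. For $i\ne j$, the entry $\ell_{ij}$ is negative if there is an edge $(j,i)$ from $j$ to $i$, and zero otherwise. The healthy network is
\begin{equation}\label{healthy}
\bx(t+1)=A\bx(t),\qquad A:=I_N-\kappa\mathcal L .
\end{equation}
The disconnection of an edge $(j,i)$ replaces $A$ with
\begin{equation}\label{Aij}
\bar A_{ij}:=A-\kappa\ell_{ij}\,\be_i[\be_i-\be_j]^\top .
\end{equation}
The edge that actually fails is denoted by $(r,h)$, so that the faulty network is
\begin{equation}\label{faulty}
\bx(t+1)=\bar A\bx(t),\qquad \bar A:=\bar A_{hr}.
\end{equation}
We measure $\mathbf y(t)=C\bx(t)$, where $C:=[\,I_p\ \ 0\,]$ and $p\in[1,N]$. The assumptions are those of \cite{PV}.

\smallskip
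\noindent\textbf{Assumption 1.} \emph{$\mathcal G$ is strongly connected and $0<\kappa<1/\max_i\ell_{ii}$.}

\noindent\textbf{Assumption 2.} \emph{$\mathcal G$ stays strongly connected when $(r,h)$ is removed.}

\noindent\textbf{Assumption 3.} \emph{The pairs $(A,C)$ and $(\bar A,C)$ are observable.}
\smallskip

Assumption 3 is automatic for $p=N$. Under Assumptions 1 and 2, both $A$ and $\bar A$ are nonnegative and irreducible, with unit row sums and hence spectral radius $1$. The Perron--Frobenius theorem states that the spectral radius of a nonnegative irreducible matrix is an algebraically simple eigenvalue \cite[Theorem 8.4.4]{HJ}. Therefore, for $M\in\{A,\bar A\}$ and $k\ge0$,
\begin{equation}\label{simple}
(M-I_N)^k\bx=0\quad\Longrightarrow\quad\bx\in\cons .
\end{equation}

A state in $\cons$ is an equilibrium of both networks, so no fault can be noticed there. This motivates the following definition \cite{PV}.

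\begin{definition}
The networks \eqref{healthy} and \eqref{faulty} are \emph{discernible from the first $p$ agents} if, for all $\bx\in\mathbb R^N\setminus\cons$ and $\bar\bx\in\mathbb R^N$, there is $k\ge0$ with $CA^k\bx\ne C\bar A^k\bar\bx$. For $p=N$ only $\bar\bx=\bx$ needs to be considered, and the networks are simply called \emph{discernible}.
\end{definition}

\section{Discernibility after an edge disconnection}

All the results of the paper rest on the following lemma.

\begin{lemma}\label{key}
Let Assumptions 1 and 2 hold. Let $M=\diag\{M_1,\dots,M_m\}$, and let $\bx=(\bx_1,\dots,\bx_m)$ be unobservable for a pair $(M,\Gamma)$. Suppose that $M_s\in\{A,\bar A\}$ and $\bx_s\notin\cons$ for some $s$. Then there exist $\lambda\in\sigma(M_s)\setminus\{1\}$ and a complex vector $\bv\ne0$ such that $M\bv=\lambda\bv$ and $\Gamma\bv=0$.
\end{lemma}

\begin{proof}
Let $\mu\in\mathbb C[z]$ be a monic polynomial of least degree with $\mu(M)\bx=0$. Some root $\lambda$ of $\mu$ lies in $\sigma(M_s)\setminus\{1\}$. Otherwise, cancelling the invertible linear factors in $\mu(M_s)\bx_s=0$ would leave $(M_s-I_N)^k\bx_s=0$, contrary to \eqref{simple}. Write $\mu(z)=(z-\lambda)q(z)$ and set $\bv:=q(M)\bx$. Then $M\bv=\lambda\bv$, and $\bv\neq0$ by the minimality of $\mu$. Finally $\Gamma\bv=0$, as $\bv$ is a linear combination of the vectors $M^k\bx$.
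\end{proof}

Following \cite{BT15}, set $\Delta:=\diag\{A,\bar A\}$ and $\Gamma_p:=[\,C\ \ {-C}\,]$. The unobservable eigenvectors of this pair are the nonzero solutions $(\bv,\bar\bv)$ of
\begin{equation}\label{modes}
A\bv=\lambda\bv,\qquad \bar A\bar\bv=\lambda\bar\bv,\qquad C\bv=C\bar\bv .
\end{equation}
The next result is Proposition 9 of \cite{PV}, with $p=N$ allowed.

\begin{proposition}\label{discp}
Under Assumptions 1, 2 and 3, the following are equivalent:
\begin{itemize}
\item[i)] \eqref{healthy} and \eqref{faulty} are discernible from the first $p$ agents;
\item[ii)] the unobservable subspace of $(\Delta,\Gamma_p)$ is $\langle\one_{2N}\rangle$;
\item[iii)] the matrix $\begin{bmatrix}\lambda I_{2N}-\Delta\\ \Gamma_p\end{bmatrix}$ has rank $2N$ for every $\lambda\ne1$ in $\sigma(A)\cap\sigma(\bar A)$;
\item[iv)] if \eqref{modes} holds with $\bv\ne0$ and $\bar\bv\neq0$, then $\lambda=1$ and $\bv=\bar\bv\in\cons$.
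\end{itemize}
\end{proposition}

\begin{proof}
If one of the vectors in \eqref{modes} is zero, so is the other, by Assumption 3. If $\lambda=1$, both lie in $\cons$, and they are equal because $C\one_N\ne0$. Hence iii) and iv) both say that
\begin{equation}\label{star}
\text{for $\lambda\ne1$, \eqref{modes} has only the zero solution.}\tag{$\star$}
\end{equation}

\noindent\eqref{star} $\Rightarrow$ ii) By Lemma \ref{key}, both blocks of an unobservable state lie in $\cons$, and again they are equal. The state $\one_{2N}$ is clearly unobservable.

\noindent ii) $\Rightarrow$ i) If $\bx\notin\cons$, then $(\bx,\bar\bx)\notin\langle\one_{2N}\rangle$.

\noindent i) $\Rightarrow$ \eqref{star} A nonzero solution with $\lambda\ne1$ has $\bv\ne0$, and hence $\bv\notin\cons$. Since $CA^k\bv=\lambda^kC\bv=C\bar A^k\bar\bv$ for all $k$, the real or the imaginary part of $(\bv,\bar\bv)$ violates i).
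\end{proof}

The case $p=N$ gives Proposition 3 of \cite{PV}.

\begin{proposition}\label{discN}
Under Assumptions 1 and 2, the following are equivalent:
\begin{itemize}
\item[i)] \eqref{healthy} and \eqref{faulty} are discernible;
\item[ii)] the unobservable subspace of $(\Delta,\Gamma_N)$ is $\langle\one_{2N}\rangle$;
\item[iii)] the unobservable subspace of $(A,[\be_r-\be_h]^\top)$ is $\cons$;
\item[iv)] every eigenvector $\bv$ of $A$ with $v_r=v_h$ lies in $\cons$;
\item[v)] if $A\bv=\bar A\bv=\lambda\bv$ with $\bv\ne0$, then $\bv\in\cons$.
\end{itemize}
In ii)--v) the vectors in question correspond to the eigenvalue $1$.
\end{proposition}

\begin{proof}
The last claim holds because $A\one_N=\bar A\one_N=\one_N$. So i), ii) and v) are conditions i), ii) and iv) of Proposition \ref{discp} for $C=I_N$. By \eqref{Aij}, $A\bv=\bar A\bv$ if and only if $v_r=v_h$, whence iv) $\Leftrightarrow$ v). Lemma \ref{key} with $m=1$ gives iv) $\Rightarrow$ iii). Conversely, the real and imaginary parts of an eigenvector with $v_r=v_h$ are unobservable for the pair in iii), so iii) $\Rightarrow$ iv).
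\end{proof}

\section{Detecting and identifying an edge disconnection}

We say that the fault $(j,i)$ is \emph{active from} $\tau$ if the state is updated by $\bar A_{ij}$ at every $t\ge\tau$. Signals produced by a competing fault are marked with a prime. As in \cite{PV}, a residual \emph{identifies} $(r,h)$ if the disconnection of no other edge can produce it, from any state.

\subsection{How to diagnose the fault when all the agents are measured}

Let $W$ be any real matrix with $\ker W=\cons$, and define the residual
\begin{equation}\label{resN}
\br(t):=W[\bx(t)-A\bx(t-1)],
\end{equation}
which is zero as long as the network is healthy. The residual used in \cite{PV} is $W\bx(t)-\tilde J_AW\bx(t-1)$, where $W$ and $\tilde J_A$ come from a Jordan basis of $A$ and satisfy $\ker W=\cons$ and $\tilde J_AW=WA$. It is thus a special case of \eqref{resN}, and the next result contains Proposition 8 of \cite{PV}.

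\begin{proposition}\label{idN}
Let Assumptions 1 and 2 hold, and let \eqref{healthy} and \eqref{faulty} be discernible. If the fault $(r,h)$ is active from $\tau$ and $\bx(\tau)\notin\cons$, then:
\begin{itemize}
\item[i)] $\br(t)\ne0$ for some $t\in[\tau+1,\tau+N]$;
\item[ii)] no fault $(j,i)$ with $i\ne h$ can produce any of the nonzero values $\br(t)$, $t>\tau$;
\item[iii)] a fault $(j,h)$, active from $\tau$ and such that
\begin{equation}\label{specN}
\sigma(\bar A)\cap\sigma(\bar A_{hj})=\{1\},
\end{equation}
cannot produce the same residual on $[\tau+1,\tau+2N]$, whatever $\bx'(\tau)$ is.
\end{itemize}
So the residual identifies $(r,h)$ if \eqref{specN} holds for every edge $(j,h)$ with $j\ne r$.
\end{proposition}

\begin{proof}
Set $H:=W(\bar A-A)=-\kappa\ell_{hr}W\be_h[\be_h-\be_r]^\top$, so that
\[
\br(\tau+1+k)=H\bar A^k\bx(\tau)\in\langle W\be_h\rangle,\qquad k\ge0 .
\]
Likewise, the residual of a fault $(j,i)$ lies in $\langle W\be_i\rangle$. Since $N>2$, no nonzero combination of $\be_h$ and $\be_i$ lies in $\cons$. So $W\be_h$ and $W\be_i$ are linearly independent for $i\ne h$, which proves ii). In particular $W\be_h\ne0$, so $H\bv=0$ implies $A\bv=\bar A\bv$. By Proposition \ref{discN} v),
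\begin{equation}\label{visible}
\bar A\bv=\lambda\bv,\quad H\bv=0,\quad\lambda\ne1\quad\Longrightarrow\quad\bv=0 .
\end{equation}

If i) fails, then $\bx(\tau)$ is unobservable for $(\bar A,H)$, and Lemma \ref{key} contradicts \eqref{visible}.

If iii) fails, then $(\bx(\tau),\bx'(\tau))$ is unobservable for the pair $(\diag\{\bar A,\bar A_{hj}\},[\,H\ \ {-H'}\,])$, where $H':=W(\bar A_{hj}-A)$. Lemma \ref{key} gives an unobservable eigenvector $(\bv,\bv')$ with eigenvalue in $\sigma(\bar A)\setminus\{1\}$. By \eqref{specN}, $\bv'=0$. So $\bv\ne0$ and $H\bv=0$, again contrary to \eqref{visible}.
\end{proof}

The fault time need not be known. If $\br(t^*)$ is the first nonzero residual, then $\bx(t^*-1)\notin\cons$, and every fault that explains the residual is active from $t^*-1$. The proposition then applies with $\tau=t^*-1$.

\begin{remark}
Condition \eqref{specN} cannot be weakened. Suppose that both $(r,h)$ and $(j,h)$ leave strongly connected networks that are discernible from \eqref{healthy}, and that $\bar A$ and $\bar A_{hj}$ share an eigenvalue $\lambda\ne1$. By \eqref{visible}, applied to each edge, the two eigenvectors can be scaled so that $H\bv=H'\bv'=W\be_h$. From the states $\operatorname{Re}\bv$ and $\operatorname{Re}\bv'$ the two faults then produce the same nonzero residual sequence $\operatorname{Re}(\lambda^k)W\be_h$, $k\ge0$.
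\end{remark}

\subsection{How to diagnose the fault when only the first $p$ agents are measured}

Given $L\in\mathbb R^{N\times p}$, consider the observer-based residual generator
\begin{equation}\label{obs}
\hat\bx(t+1)=A\hat\bx(t)+L\br(t),\qquad \br(t):=C\hat\bx(t)-\mathbf y(t).
\end{equation}
While the network is healthy, the error $\hat\bx-\bx$ is updated by $A+LC$. In \cite{PV} the gain is dead-beat, that is, $(A+LC)^{\tau_0}=0$ for some $\tau_0$, and the fault occurs at a time $\tau\ge\tau_0$. The residual is then zero on $[\tau_0,\tau]$. With this choice, the next result gives the detection property of \cite[Section V.A]{PV} and Proposition 11 of \cite{PV}.

\begin{proposition}\label{idp}
Let Assumptions 1, 2 and 3 hold, and let \eqref{healthy} and \eqref{faulty} be discernible from the first $p$ agents. Let $L$ and $\hat\bx(\tau)$ be arbitrary. If the fault $(r,h)$ is active from $\tau$ and $\bx(\tau)\notin\cons$, then:
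\begin{itemize}
\item[i)] $\br(t)\ne0$ for some $t\in[\tau,\tau+2N-1]$;
\item[ii)] a fault $(j,i)$, active from $\tau$ and such that
\begin{equation}\label{specp}
\sigma(\bar A)\cap\sigma(\bar A_{ij})=\{1\},
\end{equation}
cannot produce the same residual on $[\tau,\tau+3N-1]$, whatever $\bx'(\tau)$ and $\hat\bx'(\tau)$ are.
\end{itemize}
So the residual from time $\tau$ on identifies $(r,h)$, among the faults active from $\tau$, if \eqref{specp} holds for every edge $(j,i)\ne(r,h)$.
\end{proposition}

\begin{proof}
i) If $\br$ vanishes on that interval, then \eqref{obs} gives $CA^k\hat\bx(\tau)=C\bar A^k\bx(\tau)$ for $k\in[0,2N-1]$. So $(\hat\bx(\tau),\bx(\tau))$ is unobservable for $(\Delta,\Gamma_p)$, contrary to Proposition \ref{discp} ii).

ii) Suppose that $\br=\br'$ on $[\tau,\tau+3N-1]$. By \eqref{obs}, the difference $\bd:=\hat\bx-\hat\bx'$ obeys $\bd(t+1)=A\bd(t)$ there. Hence $\br-\br'=0$ reads
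\[
CA^k\bd(\tau)-C\bar A^k\bx(\tau)+C\bar A_{ij}^k\bx'(\tau)=0
\]
for $k\in[0,3N-1]$. That is, $(\bd(\tau),\bx(\tau),\bx'(\tau))$ is unobservable for
\[
\big(\diag\{A,\bar A,\bar A_{ij}\},\ [\,C\ \ {-C}\ \ C\,]\big).
\]
Lemma \ref{key}, applied to the second block, gives an unobservable eigenvector $(\bv,\bar\bv,\bv')$ with eigenvalue $\lambda\in\sigma(\bar A)\setminus\{1\}$. By \eqref{specp}, $\bv'=0$. So $(\bv,\bar\bv)$ is a nonzero solution of \eqref{modes} with $\lambda\ne1$, contrary to \eqref{star}.
\end{proof}

\begin{remark}
Proposition 11 of \cite{PV} also requires strong connectedness, observability and discernibility after the removal of every competing edge. These were not needed above. When they hold, and the observer is dead-beat, the fault time need not be known. Indeed, suppose that a fault $(j,i)$ satisfying \eqref{specp} occurs at $\tau'\ge\tau_0$ and gives, for all $t\ge\tau_0$, the same residual as the fault $(r,h)$ occurring at $\tau\ge\tau_0$. Then $\bx'(\tau')\notin\cons$, for otherwise this residual would be zero, contrary to i). Now ii) gives a contradiction, when applied at time $\max\{\tau,\tau'\}$ with the later fault in the role of $(r,h)$.
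\end{remark}

\begin{remark}\label{zero}
The proof of Proposition 11 in \cite{PV} uses the claim that no non-unitary eigenvalue of $\bar A_{hr}$ is an eigenvalue of the cascade of $\bar A_{ij}$ and the observer. That cascade contains the nilpotent block $A+LC$, so the case $0\in\sigma(\bar A_{hr})$ would need a further argument. No such case arises above, because $A+LC$ never enters the proof.
\end{remark}

\section{An illustrative example}

We show that the case in Remark \ref{zero} does occur under all the hypotheses of \cite{PV}. Let $N=3$, $p=1$, $\kappa=1/6$ and
\[
\mathcal L=\begin{bmatrix}3&-1&-2\\-3&4&-1\\-1&-3&4\end{bmatrix}.
\]
The graph is complete, so it stays strongly connected when any one edge is removed. For each resulting Laplacian $\bar{\mathcal L}$, the table lists $\chi(z):=\det(zI_3-\bar{\mathcal L})/z$ and the determinant $D$ of the observability matrix of $(\bar{\mathcal L},C)$.
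\[
\begin{array}{c|c|r}
\text{removed edge}&\chi(z)&D\\ \hline
\text{none}&z^2-11z+32&11\\
(2,1)&z^2-10z+27&12\\
(3,1)&z^2-9z+18&-1\\
(1,2)&z^2-8z+14&17\\
(3,2)&z^2-10z+28&14\\
(1,3)&z^2-10z+27&9\\
(2,3)&z^2-8z+14&-7
\end{array}
\]
Since $D\ne0$ in every row, all seven networks are observable. The first polynomial has nonreal roots and differs from the others, so it shares no root with them. By Proposition \ref{discp} iii), every faulty network is discernible from the healthy one by measuring agent 1.

Take $(r,h)=(3,1)$. The roots of its polynomial are $3$ and $6$, and neither is a root in any other row. Thus \eqref{specp} holds for every other edge, and $\sigma(\bar A_{13})=\{1,1/2,0\}$. If the fault occurs at $\bx(\tau)=[\,1\ \ {-5}\ \ 7\,]^\top\in\ker\bar A_{13}$, the network is at consensus one step later. By Proposition \ref{idp}, the fault is nonetheless detected and identified.

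\section{Conclusions}

In this paper we have derived the discernibility, detection and identification results of \cite{PV} from a single lemma on block diagonal systems. With partial measurements and a given fault time, identification holds for any observer gain, uses $3N$ residual samples, and asks only the spectral condition \eqref{specp} of the competing edges. As in \cite{PV}, the data are assumed to be free of noise, and \eqref{specp} is claimed only as a sufficient condition.

\end{document}
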